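# A Least-Squares Proof of the Optimal Zero-Forcing Design for Private Event Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-forcing mechanism publishes a differentially private approximation of a linear filter by adding noise between a pre-filter and a post-filter. Le Ny determined the best diagonal pre-filter for multi-input multi-output systems, together with a lower bound valid for all pre-filters. His construction rests on the Paley-Wiener spectral factorization theorem. We give a short, self-contained proof of these results that does not use this theorem. Each optimal pre-filter is obtained as the minimum-norm element of a set of monic causal filters. The normal equations then give its magnitude, its minimum phase property and the causality of the post-filter. All the lower bounds follow from one inequality.

*Index Terms:* Privacy, Filtering, Least Squares

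## I. Introduction

Systems that monitor traffic or building occupancy continuously release statistics computed from events caused by individuals. Differential privacy [2] protects these individuals through random perturbations, and the resulting error depends on where the noise enters. The Zero-Forcing Equalization (ZFE) mechanism of Le Ny and Pappas [3], [4] shapes the data with a pre-filter, adds white noise, and recovers the desired output with a post-filter. It is a time-invariant relative of the matrix mechanisms used for databases and finite streams [5], [6].

The main result of [1], Theorem 7 there, identifies the optimal diagonal pre-filter for a system with several inputs and outputs. Theorem 6 of [1] treats a single input, and Theorem 8 bounds the error of non-diagonal designs. The lower bounds are applications of the Cauchy-Schwarz inequality. The difficulty is to attain them with a causal, minimum phase filter, and for this step [1] and [4] quote the spectral factorization theorem for log-integrable functions.

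This paper proves the three theorems in full, replacing that quotation by a least-squares problem. Beyond the Cauchy-Schwarz and Parseval relations and linear algebra, we use two facts:

- A nonempty closed convex subset of a Hilbert space has an element of minimum norm.
- An integrable function is determined by its Fourier coefficients.

No logarithmic integral, analytic function or approximation argument appears. The orthogonality step is due to Helson and Lowdenslager [7], and the factorization obtained is a special case of a theorem of Sarason [8]. Our contribution is the shorter route, which Section IV-D compares with the closest earlier arguments.

Section II recalls the design problem, and Section III contains the only sensitivity calculation needed. Section IV proves the main results.

**Notation:** We write $z=e^{j\omega}$ and $\int x=\frac1{2\pi}\int_{-\pi}^{\pi}x(e^{j\omega})\,d\omega$. Identities between functions hold almost everywhere. A *filter* is an integrable function $x$ on the unit circle, possibly matrix-valued, whose impulse response $x[n]=\int z^n x$ is real. It is *causal* if $x[n]=0$ for $n<0$. A scalar causal filter is *monic* if $x[0]=1$. A filter $G$ is *stable* if it is causal and $\|G\|_2^2=\int\operatorname{Tr}(G^*G)$ is finite. We denote by $G_i$ the $i$th column of $G$, by $|\cdot|_2$ the Euclidean norm, and by $\|M\|_*$ the sum of the singular values of a matrix $M$.

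## II. Problem Statement

### A. Sensitivity and the ZFE Mechanism

Let $F$ be a stable $p\times m$ filter, and let $K=\operatorname{diag}(k_1,\dots,k_m)$ with all $k_i>0$. As in [1], two input signals are *adjacent* if on each channel $i$ they differ only at one time $t_i\in\mathbb N$, and by at most $k_i$. The $\ell_2$-sensitivity of a stable $q\times m$ filter $G$ is the largest $\ell_2$ distance between its responses to adjacent inputs, that is,

$$\Delta G=\sup_{|\alpha_i|\le k_i,\ t_i\in\mathbb N}\Big\|\sum_{i=1}^m\alpha_i z^{-t_i}G_i\Big\|_2 . \tag{1}$$

A *ZFE mechanism* consists of such a pre-filter $G$ and a post-filter $H$ with $HG=F$. It publishes $\hat y=H(Gu+w)$, where $w$ is white Gaussian noise with covariance $\kappa^2(\Delta G)^2I_q$. The constant $\kappa=\kappa_{\delta,\epsilon}>0$ is fixed by the privacy level [3], and its value plays no role below. Since $\hat y-Fu=Hw$, the steady-state mean squared error is

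$$e(G,H)=\kappa^2(\Delta G)^2\,\|H\|_2^2 . \tag{2}$$

This includes the mechanisms of [1], where $H=FL$ for a left inverse $L$ of $G$. We may assume $\|H\|_2<\infty$, since the error is otherwise infinite. The lower bounds below do not require $H$ to be causal.

### B. Minimum Phase Filters

The optimal pre-filters are usually not rational and can vanish on the unit circle, so we specify what causal invertibility means for them.

**Definition 1.** A stable scalar filter $G$, nonzero almost everywhere, is *minimum phase* if $x/G$ is causal for every causal filter $x$ with $\|x/G\|_2<\infty$.

*Remark 1.* This classical characterization implies the other usual descriptions.

1. Taking $x=1$, the inverse $1/G$ is stable whenever its norm is finite.
2. Every stable $x$ with $|x|=|G|$ is the product of $G$ and a causal all-pass filter.
3. $G$ is *outer*: the filters $z^{-n}G$, $n\ge0$, span a dense subspace of the stable scalar filters. Indeed, if a stable $y$ is orthogonal to all of them, then $x=z\bar yG$ is causal, hence so is $z\bar y$. The impulse response of $z\bar y$ is supported on negative times, so $y=0$.

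## III. Sensitivity Calculation

**Lemma 1.** *Every stable filter $G$ with $m$ inputs satisfies $\Delta G\ge\|GK\|_2$, with equality if $G$ is diagonal.*

*Proof:* The squared norm in (1) equals

$$\sum_i\alpha_i^2\|G_i\|_2^2+\sum_{i\ne l}\alpha_i\alpha_l\int z^{t_i-t_l}G_i^*G_l .$$

The first sum is at most $\|GK\|_2^2$, with equality when all $\alpha_i=\pm k_i$. The second sum averages to zero over these $2^m$ choices of signs, and it vanishes identically if $G$ is diagonal. ∎

## IV. Optimal Zero-Forcing Mechanisms

### A. A Common Lower Bound

Consider any ZFE mechanism, and let $b_1,\dots,b_q$ be the rows of $GK$. The zero-forcing condition reads

$$FK=\sum_{r=1}^q H_r b_r . \tag{3}$$

Lemma 1 and the Cauchy-Schwarz inequality give

$$e(G,H)\ \ge\ \kappa^2\|H\|_2^2\,\|GK\|_2^2\ \ge\ \kappa^2\Big(\int\sum_{r=1}^q|H_r|_2\,|b_r|_2\Big)^2 . \tag{4}$$

### B. Pre-filter Design by Least Squares

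For a diagonal $G$, equality holds in (4) when $|H_i|_2=|b_i|_2$ for all $i$, which suggests taking $|G_{ii}|^2=|F_i|_2/k_i$. We obtain a filter with squared magnitude proportional to a given $f$ by solving

$$\text{minimize }\int\frac{|x|^2}{f}\quad\text{over monic causal filters }x. \tag{5}$$

In our case the system to be approximated supplies a feasible point.

**Lemma 2.** *Let $\Phi\neq0$ be a stable $p\times1$ filter, and let $f=|\Phi|_2$. There is a stable minimum phase scalar filter $G$ with $|G|^2=f$.*

*Proof:* The function $f$ is even and integrable. Let $X$ be the space of scalar filters $x$ that vanish where $f$ does and satisfy $\|x\|_f^2:=\int|x|^2/f<\infty$, quotients being set to zero where $f=0$. It is a real Hilbert space, identified with a closed real subspace of $L^2$ by $x\mapsto x/\sqrt f$.

Since $|x[n]|\le\int|x|\le\|x\|_f(\int f)^{1/2}$, the monic causal elements of $X$ form a closed convex set. This set is nonempty: a nonzero entry $\phi$ of $\Phi$ satisfies $|\phi|^2/f\le f$, and it becomes monic after removing its initial delay and rescaling. Hence (5) has a minimizer $g\in X$.

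For any causal $x\in X$ and $n\ge1$, adding a real multiple of $z^{-n}x$ to $g$ preserves feasibility. Therefore $\int z^{-n}x\bar g/f=0$. In other words,

$$x\bar g/f\ \text{ is causal for every causal }x\in X. \tag{6}$$

Take $x=g$. The integrable function $|g|^2/f$ is causal and real-valued, so all its Fourier coefficients of nonzero index vanish. It thus equals a constant $c$, and $c>0$ because $g\ne0$. In particular, $f$ and $g$ are nonzero almost everywhere, and $G=g/\sqrt c$ is stable with $|G|^2=f$.

Finally, let $x$ be causal with $\|x/G\|_2<\infty$. Then $x\in X$, and $x/G=x\bar G/f$ is causal by (6). So $G$ is minimum phase. ∎

### C. MIMO System Approximation

#### 1) Diagonal Pre-filters

The following theorem contains [1, Theorem 7], and also records that the optimal post-filter is causal.

**Theorem 1.** *Let $F=[F_1,\dots,F_m]$ be a causal filter with $\|F\|_2<\infty$. Every ZFE mechanism with a diagonal pre-filter satisfies*

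$$e(G,H)\ \ge\ \kappa^2\Big(\int\sum_{i=1}^m k_i|F_i|_2\Big)^2 . \tag{7}$$

*Suppose that no $F_i$ is identically zero, as is the case under the Paley-Wiener conditions $\int\ln|F_i|_2>-\infty$. Then equality is attained by stable minimum phase filters $G_{ii}$ with $|G_{ii}|^2=|F_i|_2/k_i$. The corresponding post-filter $H=FG^{-1}$ is causal and stable.*

*Proof:* For $G$ diagonal we have $F_i=H_iG_{ii}$ and $|b_i|_2=k_i|G_{ii}|$. Hence $|H_i|_2|b_i|_2=k_i|F_i|_2$, and (4) becomes (7).

To attain the bound, let $G_{ii}$ be given by Lemma 2 for $\Phi=F_i/k_i$, and set $H_i=F_i/G_{ii}$. Then

$$|H_i|_2^2=k_i|F_i|_2=k_i^2|G_{ii}|^2 .$$

Thus $\|H\|_2^2=\|GK\|_2^2=\int\sum_ik_i|F_i|_2<\infty$, and $H$ is causal because each $G_{ii}$ is minimum phase. Lemma 1 and (2) now give equality in (7). ∎

#### 2) General Pre-filters

The case $q=m$ of the next statement gives [1, Theorem 8].

**Theorem 2.** *Let $F$ be a causal filter with $\|F\|_2<\infty$. Every ZFE mechanism, with any number $q$ of intermediate channels, satisfies*

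$$e(G,H)\ \ge\ \kappa^2\Big(\int\|FK\|_*\Big)^2 . \tag{8}$$

*Proof:* At a fixed frequency, let $FK=U\Sigma W^*$ be a reduced singular value decomposition. Since $WU^*$ is a contraction, (3) gives

$$\|FK\|_*=\operatorname{Tr}(U^*FKW)=\sum_r b_rWU^*H_r\le\sum_r|H_r|_2\,|b_r|_2 .$$

Substitute this into (4). ∎

For $m=1$ we have $\|FK\|_*=k_1|F|_2$, so (7) and (8) coincide. The scalar pre-filter of Theorem 1 is then optimal among pre-filters with any number of outputs, which is [1, Theorem 6].

*Remark 2.* Stability is understood in the $\mathcal H_2$ sense, matching the hypothesis on $F$. If $F$ is bounded on the unit circle, the magnitude formulas show that the optimal $G$ and $H$ are bounded too. The text preceding [1, Theorem 6] also describes $1/G$ as stable. By Remark 1, this holds exactly when $\int 1/|F|_2<\infty$, and it fails for $F=1-z^{-1}$. The mechanism needs only the stability of $H$, which Theorem 1 provides.

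### D. Discussion

The use of the Cauchy-Schwarz inequality in (4) comes from [3] and [1], and singular value bounds are standard for matrix mechanisms [5]. Decomposition (3) lets one application replace the three separate derivations of [1]. Averaging over signs, also a standard device, replaces its limiting argument with widely spaced impulses.

The main simplification is Lemma 2. The theorem quoted in [1] states that a nonnegative integrable $f$ with $\int\ln f>-\infty$ is the squared magnitude of an outer function. There are two classical ways to prove it [7], [9], [10].

- One exponentiates the Herglotz integral of $\frac12\ln f$. This requires Jensen's inequality and a theorem on boundary values. The causality of $F/G$ is then a further result.
- One solves the prediction problem of minimizing $\int|x|^2f$ over the closure of the monic polynomials in $z^{-1}$. This produces a multiple of the *inverse* of $G$. It remains to show that the minimum is nonzero, and that the reciprocal of the minimizer is causal and outer.

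Problem (5) is the dual of this prediction problem, and its unknown is the pre-filter itself. The minimizer is therefore causal and nonzero by construction, and the minimum phase property is a restatement of the normal equations (6). From Helson and Lowdenslager [7] we keep the observation that a function orthogonal to its own shifts has constant modulus.

The closest argument we know is the proof of Sarason's theorem in [11, Theorems 4.3 and 4.4], based on work of Rosenblum, Rovnyak and Matsaev. It also uses the given causal function in place of a logarithmic condition, and it covers operator-valued functions. However, it passes through Lowdenslager's criterion and the structure of shift operators, and it treats unbounded functions by dividing by a scalar outer function whose existence is already known. Arveson's projection argument, as presented in [12, Theorem 3.1], assumes that a negative power of $f$ is integrable. Lemma 2 needs none of these steps or assumptions.

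## V. Conclusion

We have proved the zero-forcing theorems of [1] from one inequality and one least-squares problem. The general spectral factorization theorem can be avoided because the function to be factored is the magnitude of a causal system. That system makes the least-squares problem feasible, and the normal equations yield every required property of the design.
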